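# The Lee–Yang Theorem for Annealed Ising Models with Data-Driven Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the annealed model of Abdullaev, Herrera, Rozikov and Velasco, each vertex carries a spin and a parameter in $[0,1]$, and neighboring spins are coupled by an empirical loss $\xi(t,u)\ge0$. At fixed parameters the spins form a ferromagnet and obey the Lee–Yang theorem. We ask for which losses the theorem survives integration over the parameters, on every graph and at every temperature.

We prove that a $C^2$ loss with this property is bi-affine in a single function $a$ of the parameter, unless all functions $\xi(\cdot,u)$ are stationary at a common maximizer. For bi-affine losses we find a necessary condition on the Laplace transform of $a$ and the coefficients. It is also sufficient, up to one endpoint and the addition of a constant to the loss. All concave additive losses obey the theorem, whereas the only convex $C^1$ losses that obey it are affine.

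Some admissible losses have an antiferromagnetic mixed term. The method that treats them also gives a necessary and sufficient single-site condition for a Lee–Yang theorem with repulsive pair interactions, a counterpart of the theorems of Newman and of Lieb and Sokal.

**Mathematics Subject Classifications (2010):** 82B20, 82B44, 30C15, 30D15.

**Keywords:** Ising model, empirical loss function, annealed partition function, Lee–Yang zeros, repulsive interaction.

## 1. Introduction

An empirical loss can be used as the coupling of a spin system. In [1], each vertex $x$ carries an interaction parameter $\sigma_x\in[0,1]$ and a spin $\varphi_x=\pm1$, and an edge has energy $-\xi(\sigma_x,\sigma_y)\varphi_x\varphi_y$, where $\xi$ is the loss. Phase transitions are studied there on Cayley trees, in zero field.

Since a loss is nonnegative, the spins form a ferromagnet for each fixed $\sigma$. By the Lee–Yang theorem [8], their partition function does not vanish in external fields with positive real parts. This is what makes the free energy analytic in a nonzero field. The annealed partition function is an average of such functions, and averaging can create zeros. For which losses does the theorem remain true?

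The answer has three parts.

1. *The loss must be built from one function of the parameter.* Apart from a degenerate case, a $C^2$ loss that obeys the theorem has the form
$$\xi(t,u)=c_0+c_1\bigl(a(t)+a(u)\bigr)+c_2\,a(t)a(u).$$
This is Theorem 1.
2. *A Laplace transform decides among these losses.* Normalize so that $a$ has range $[-1,1]$ and $c_1\ge0$, and let $M(z)=\int_0^1e^{za(t)}dt$. Then $M$ must have no zeros in $\operatorname{Re}z>0$, and
$$-c_1/\gamma\le c_2\le c_1,\qquad\text{where }\gamma=\sup_{\operatorname{Re}z>0}\operatorname{Re}\frac{M'(z)}{M(z)}.$$
These conditions suffice if $c_2\ge0$. They also suffice if $-c_1/\gamma<c_2<0$ and $c_0$ is large. This is Theorem 2.
3. *Convexity almost always destroys the theorem.* The only convex $C^1$ losses that obey it are $c+c'(t+u)$, that is, the explicit example of [1] up to constants. This is Theorem 3.

The closest earlier results are those of Newman [11] and of Lieb and Sokal [10]: a single-site Lee–Yang property is preserved by ferromagnetic pair interactions (see also [2]). Sufficiency for $c_2\ge0$ is an application of their method. Ruelle [13] proved that, among temperature-independent spin Hamiltonians, only pair ferromagnets obey the theorem at all temperatures. His result does not cover our model, because integrating out the parameters produces temperature-dependent multi-spin interactions. For annealed disorder, sufficient conditions for site dilution are given in [6], and a violation on scale-free networks is reported in [7].

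The new results are Theorem 1, the necessary conditions, and sufficiency for $c_2<0$. In the last case the variables $a(\sigma_x)\varphi_x$ interact antiferromagnetically, so the Lieb–Sokal theorem does not apply. We replace it by a statement about differential operators whose symbols are controlled only in a strip. That statement also yields Theorem 4, which characterizes the compactly supported single-site measures on $[0,\infty)$ for which *every* repulsive pair interaction has a zero-free half-plane. Earlier zero-free regions for repulsive systems, such as [4, 15], concern gases at small activity.

We do not settle the degenerate case of Theorem 1. For $c_2<0$ we do not settle the endpoint $c_2=-c_1/\gamma$ or small $c_0$. Our counterexamples are trees of large degree, so more losses may be admissible on a Cayley tree of a fixed order.

Section 2 contains the definitions. Section 3 derives necessary conditions from trees. Section 4 studies the differential operators. Section 5 treats bi-affine losses and examples, and Section 6 treats the parameter-only model.

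## 2. Preliminaries

### 2.1. Definitions

Put $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. Unless stated otherwise, $\xi:[0,1]^2\to[0,\infty)$ is continuous and symmetric.

**The partition function.** Let $G=(V,L)$ be a finite graph with edge weights $\beta_{xy}>0$. To allow boundary conditions, we prescribe $\sigma_x$ on a possibly empty set $B\subseteq V$ of *frozen* vertices. The other vertices are *free*. Define
$$
Z_G(h)=\sum_{\varphi\in\{\pm1\}^V}\int\exp\Bigl(\sum_{\langle x,y\rangle\in L}\beta_{xy}\,\xi(\sigma_x,\sigma_y)\varphi_x\varphi_y+\sum_{x\in V}h_x\varphi_x\Bigr)\prod_{x\notin B}d\sigma_x .
$$

**Definition 1.** The loss $\xi$ has the *Lee–Yang property* if $Z_G(h)\ne0$ for all $G$, $\beta$, $B$, $\sigma|_B$ and $h\in\mathbb H^V$.

We often use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a connected open set is zero-free or identically zero. Our limits of partition functions are positive at some real point, which excludes the second possibility.

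Dividing $Z_G$ by $\prod_x\cosh h_x$ replaces $e^{h_x\varphi_x}$ by $1+\tau_x\varphi_x$, where $\tau_x=\tanh h_x$ ranges over $\mathbb H\setminus\{1\}$. By Hurwitz's theorem, Definition 1 is equivalent to nonvanishing for all $\tau\in\mathbb H^V$. The value $\tau_x=1$ fixes $\varphi_x=+1$.

**Two classes of losses.** We call $\xi$ *bi-affine* if
$$
\xi(t,u)=c_0+c_1\bigl(a(t)+a(u)\bigr)+c_2\,a(t)a(u) \tag{1}
$$
for a continuous function $a$. After an affine change of $a$, we always assume $\min a=-1$, $\max a=1$ and $c_1\ge0$.

We call a differentiable $\xi$ *saturated* if there is a point $t_*$ at which every function $\xi(\cdot,u)$ attains its maximum and has zero derivative.

### 2.2. Laplace transforms and polynomials

We use the factorization theorem for the Cartwright class [9, Lecture 17]. Let $F(z)=\int e^{zs}d\mu(s)$, where $\mu\ne0$ is a complex measure whose support has convex hull $[p,q]$. If $-z_j$ are the nonzero zeros of $F$, then, locally uniformly,
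$$
F(z)=c\,z^me^{(p+q)z/2}\lim_{r\to\infty}\prod_{|z_j|\le r}(1+z/z_j). \tag{2}
$$
If $F$ has no zeros in $\mathbb H$, each $|x+z_j|$ increases with $x\ge0$. Hence
$$
|F(0)|\le e^{-px}|F(x)|,\qquad x>0. \tag{3}
$$

Let $\rho$ be a probability measure whose support has convex hull $[-1,1]$. For the loss (1), $\rho$ is the law of $a$. Put $M(z)=\int e^{za}d\rho(a)$. If $M$ has no zeros in $\mathbb H$, put
$$
\gamma=\sup_{\mathbb H}\operatorname{Re}(M'/M)\in[1,\infty].
$$
The lower bound holds because $M'(x)/M(x)\to1$ as $x\to+\infty$.

**Lemma 1.** *The function $M$ has at least one zero. If it has none in $\mathbb H$, then $\int a\,d\rho\ge0$. In that case there are polynomials $M_r$ without zeros in $\mathbb H$, with $\operatorname{Re}(M_r'/M_r)\le\gamma$ on $\mathbb H$, whose coefficients are nonnegative and increase to the Taylor coefficients of $M$.*

*Proof.* By (2), $M=\lim M_r$ with $M_r=\prod_{|z_j|\le r}(1+z/z_j)$. Since $M$ is not constant, it has a zero. If all $\operatorname{Re}z_j\ge0$, the factors combine into real linear and quadratic polynomials with nonnegative coefficients and constant term $1$. This proves the assertion about coefficients, and gives $M'(0)\ge0$. Finally, all terms of $\operatorname{Re}(M'/M)=\sum_j\operatorname{Re}(z+z_j)^{-1}$ are positive on $\mathbb H$. ∎

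**Lemma 2.** *If a real polynomial $Y$ has no zeros in $\mathbb H^n$, then $|Y(-\zeta)|\le|Y(\zeta)|$ on $\mathbb H^n$.*

*Proof.* The polynomial $f(w)=Y(w\operatorname{Re}\zeta+i\operatorname{Im}\zeta)$ has no zeros in $\mathbb H$. Comparing its linear factors gives $|f(-1)|\le|f(1)|$, and $f(-1)=\overline{Y(-\zeta)}$. ∎

## 3. Necessary conditions from trees

**Proposition 1.** *Suppose that $\xi$ has the Lee–Yang property. Then, for all $u_1,\dots,u_n\in[0,1]$,*
$$
\int_0^1\exp\Bigl(\sum_j\tau_j\,\xi(t,u_j)\Bigr)dt\ne0,\qquad \tau\in\mathbb H^n. \tag{4}
$$
*Moreover, for all $u\in[0,1]$, $\tau,\tau'\in\mathbb H$ and integers $d\ge1$,*
$$
\int_0^1\exp\Bigl(\tau'\xi(t,u)+d\,\frac{\int_0^1\xi(t,s)e^{\tau\xi(s,u)}ds}{\int_0^1e^{\tau\xi(s,u)}ds}\Bigr)dt\neq0. \tag{5}
$$

*Proof.* Take $\beta_{xy}=1/m$. Consider a free vertex with spin $+1$ and parameter $t$. Attach to it $m$ leaves frozen at $u$, each with field variable $\tau$. Up to the factor $2^m$, they contribute
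$$
w_m(t)=\Bigl(\cosh\frac{\xi(t,u)}m+\tau\sinh\frac{\xi(t,u)}m\Bigr)^m\longrightarrow e^{\tau\xi(t,u)} .
$$
The convergence is uniform in $t$ and locally uniform in $\tau$. A star with $n$ such groups of leaves gives (4), by Hurwitz's theorem.

For (5), give the root one group with variable $\tau'$, and also $dm$ free children with spin $+1$. Give each child one group with variable $\tau$. After division by the nonzero number $(\int w_m)^{dm}$, the children contribute
$$
\Bigl(\int e^{\xi(t,s)/m}w_m(s)\,ds\Big/\int w_m(s)\,ds\Bigr)^{dm}.
$$
Let $m\to\infty$ and apply Hurwitz's theorem again. ∎

Put $f_u(t)=\xi(t,u)-\max_s\xi(s,u)$. Let $T$ be the set of common maximizers, that is, of points where every $f_u$ vanishes. By (4), for any $u_1,\dots,u_n$, the function
$$
\Phi(z)=\int_0^1\exp\Bigl(\sum_jz_jf_{u_j}(t)\Bigr)dt
$$
satisfies $0<|\Phi|\le1$ on $\mathbb H^n$.

**Lemma 3.** *If $\xi$ has the Lee–Yang property, then $T\neq\emptyset$.*

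*Proof.* By compactness, it suffices to find a common zero of $f_{u_1},\dots,f_{u_n}$. The functions $-\lambda^{-1}\log\Phi(\lambda z)$ have nonnegative real part on $\mathbb H^n$. At real points $x$ they converge, as $\lambda\to\infty$, to
$$
H(x)=-\max_t\sum_jx_jf_{u_j}(t).
$$
By Vitali's theorem they converge on $\mathbb H^n$ to a holomorphic function $H$. It satisfies $\operatorname{Re}H\ge0$ and $H(sz)=sH(z)$ for $s>0$.

Fix $x\in(0,\infty)^n$ and $y\in\mathbb R^n$, and put $\|x\|=\sum_jx_j\max|f_{u_j}|$. Applying (3) to $w\mapsto\Phi(wx+i\lambda y)$ gives
$$
|\Phi(i\lambda y)|\le\exp\bigl(\lambda[\,\|x\|-\operatorname{Re}H(x+iy)+o(1)]\bigr).
$$
The function $\lambda\mapsto\Phi(i\lambda y)$ is the characteristic function of a bounded random variable. It cannot decay exponentially, since that variable would then have a real-analytic density with compact support. Therefore $0\le\operatorname{Re}H(x+iy)\le\|x\|$.

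It follows that $w\mapsto\operatorname{Re}H(wx+iy)$ is a nonnegative harmonic function on $\mathbb H$ that vanishes continuously on the boundary. So it equals $c\operatorname{Re}w$. Letting $w\to+\infty$ and using homogeneity gives $c=H(x)$.

Thus $\operatorname{Re}H(x+iy)$ does not depend on $y$. By the Cauchy–Riemann equations its Hessian in $x$ vanishes, so $H(x)$ is linear. It vanishes at the coordinate vectors, hence $H(1,\dots,1)=0$. This gives the common zero. ∎

**Theorem 1.** *If $\xi\in C^2([0,1]^2)$ has the Lee–Yang property and is not saturated, then it is bi-affine.*

*Proof.* Since $\xi$ is not saturated, $T\subseteq\{0,1\}$. At each point of $T$, all $f_u$ have nonnegative outward derivative, and some $f_u$ has positive outward derivative. By compactness we can choose $u_1,\dots,u_n$ so that $f=\sum_jf_{u_j}$ vanishes only on $T$ and has positive outward derivative there. Any further $u$ may be added to this list.

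*Claim.* If $g=\sum_jy_jf_{u_j}$, with $y\in\mathbb R^n$, has positive outward derivative at each point of $T$, then $g'$ has no zero in $[0,1]$.

For $w\in\mathbb H$ and large $\lambda$, put
$$
\Psi=w(\log\lambda)f+i\lambda g,\qquad \Phi_\lambda(w)=\int_0^1e^{\Psi(t)}dt .
$$
Then $0<|\Phi_\lambda|\le1$ on $\mathbb H$. Let $U$ be a union of short closed intervals around the points of $T$, on which $g'\ne0$. Outside $U$ we have $f\le-c<0$.

Fix $w$ with $\operatorname{Re}w>2/c$. The integral outside $U$ is $O(\lambda^{-2})$. On $U$ we have $\Psi'=i\lambda(g'+o(1))$ and $\Psi''=O(\lambda)$, and
$$
\int_Ue^\Psi dt=\Bigl[\frac{e^\Psi}{\Psi'}\Bigr]_{\partial U}+\int_Ue^\Psi\frac{\Psi''}{\Psi'^2}\,dt .
$$
The last integral is $o(1/\lambda)$, since $|e^\Psi|\le1$ and $e^\Psi\to0$ off $T$. As $\Psi=0$ on $T$, we obtain
$$
\Phi_\lambda(w)=\frac1{i\lambda}\Bigl(\sum_{t\in T}\frac1{|g'(t)|}+o(1)\Bigr).
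$$
The sum is positive by Lemma 3.

Hence the nonnegative harmonic functions $-\log|\Phi_\lambda|/\log\lambda$ tend to $1$ on $\operatorname{Re}w>2/c$. By Harnack's compactness theorem and unique continuation, they tend to $1$ on all of $\mathbb H$. Now (3) gives, for every $\varepsilon>0$,
$$
\Bigl|\int_0^1e^{i\lambda g}dt\Bigr|\le\lambda^{\varepsilon\max|f|}\,|\Phi_\lambda(\varepsilon)|=\lambda^{\varepsilon\max|f|-1+o(1)} .
$$
So the law of $g$ has a density in $L^2$, and it gives mass $o(\delta^{1/2})$ to intervals of length $\delta$. If $g'(t_1)=0$, then $|g(t)-g(t_1)|\le C(t-t_1)^2$, which gives mass at least of order $\delta^{1/2}$. This proves the claim.

Taking $g=f$, we see that $f'$ has no zero and that $T$ is a single point $t_*$. Let $u$ be in the list. Suppose that $f_u'/f'$ takes at some $t_1$ a value $y$ different from its value at $t_*$. Then one of the functions $\pm(f_u-yf)$ contradicts the claim. Hence $f_u$ is a multiple of $f$.

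Since any $u$ may be added to the list, all $f_u$ are proportional. Thus $\xi(t,u)=p(u)+q(u)a(t)$, where $a$ has range $[-1,1]$. Choose $t_\pm$ with $a(t_\pm)=\pm1$. By symmetry, $p(u)\pm q(u)=\xi(u,t_\pm)$, so $p$ and $q$ are affine functions of $a$. This gives (1). ∎

**Remark 1.** Some smoothness is needed. Let $(f,g):[0,1]\to[0,1]^2$ be a measure-preserving Peano curve, and let $\xi(t,u)=f(t)+f(u)+g(t)g(u)$. The variables $\varphi$, $(f-\frac12)\varphi$ and $(g-\frac12)\varphi$ are a priori independent, the last two are uniform, and all couplings between them are ferromagnetic. By [11], this continuous loss has the Lee–Yang property. It is not bi-affine.

## 4. A differential operator

For $0<\gamma<\infty$, let $\mathcal C_\gamma$ be the set of complex polynomials $P$ that have no zeros in $\mathbb H$ and satisfy $\operatorname{Re}(P'/P)\le\gamma$ there. Each zero contributes a positive term to $\operatorname{Re}(P'/P)$, so all zeros of such a $P$ lie in $\operatorname{Re}z\le-1/\gamma$.

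For $W$ holomorphic near $0$, write $W(\partial)P=\sum_nW^{(n)}(0)P^{(n)}/n!$. Throughout this section,
$$
\Gamma>\gamma,\qquad S\ge\frac{C_0\Gamma^2}{\Gamma-\gamma},\qquad \Pi=\{a\in\mathbb C:\ \Gamma-S<\operatorname{Re}a<\Gamma\}, \tag{6}
$$
where $C_0\ge20$ is an absolute constant fixed in the next proof.

**Lemma 4.** *Let $Q$ be a polynomial without zeros in $\mathbb H$, with $Q(0)=1$. For $Q(is)\ne0$, let $\theta(s)$ be the boundary value at $is$ of the branch of $\arg Q$ on $\mathbb H$ that vanishes at $0$. Suppose that $|\theta(s)|\le\gamma|s|$. Then*
$$\operatorname{Re}\,[Q(\partial)F](0)\ge0$$
*for every $F$ holomorphic on $\Pi$ with $\operatorname{Re}F\ge0$.*

*Proof.* Mapping $\Pi$ conformally to a disc and dilating, we may assume that $F$ is bounded and continuous up to the boundary. Put $R=S-\Gamma$. Then $v=\operatorname{Re}F$ is the Poisson integral of its nonnegative boundary values. At $a=x+iy$, the Poisson kernels for the points at height $\eta$ on the right and left boundary lines are
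$$
\frac1{2\pi}\int_{\mathbb R}\frac{\sinh((R+x)\omega)}{\sinh S\omega}e^{i\omega(y-\eta)}d\omega,\qquad
\frac1{2\pi}\int_{\mathbb R}\frac{\sinh((\Gamma-x)\omega)}{\sinh S\omega}e^{i\omega(y-\eta)}d\omega .
$$
If $Q_n$ are the coefficients of $Q$, then
$$
\operatorname{Re}\,[Q(\partial)F](0)=v(0)+\sum_{n\ge1}\bigl(Q_n\partial^nv+\overline{Q_n}\,\bar\partial^nv\bigr)(0).
$$
This linear functional of $v$ sends $e^{\omega a}$ to $Q(\omega)$, and $e^{-\omega\bar a}$ to $Q^*(\omega):=\overline{Q(-\bar\omega)}$. It therefore sends the two kernels to
$$
\nu_\pm(\eta)=\frac1{2\pi}\int_{\mathbb R}\frac{A_\pm(\omega)}{\sinh S\omega}e^{-i\omega\eta}d\omega,
$$
where
$$
A_+=\tfrac12\bigl(e^{R\omega}Q-e^{-R\omega}Q^*\bigr),\qquad A_-=\tfrac12\bigl(e^{\Gamma\omega}Q^*-e^{-\Gamma\omega}Q\bigr).
$$
It suffices to show that $\nu_\pm\ge0$.

**The right line.** On $\mathbb H$ we have $|Q^*|\le|Q|$ and $Q\neq0$, and on $-\mathbb H$ the roles are exchanged. Since $R>0$, all zeros of $A_+$ are imaginary. Also $A_+'(0)=R+\theta'(0)>0$, and
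$$
A_+(is)=i\,|Q(is)|\sin\bigl(Rs+\theta(s)\bigr).
$$
The function $\theta$ is nondecreasing. Each imaginary zero of $Q$ gives a common factor of $Q$ and $Q^*$, so it contributes one zero to $A_+$ and a jump of $\pi$ to $\theta$. Hence $A_+$ has at most $|Rs+\theta(s)|/\pi\le S|s|/\pi$ zeros strictly between $0$ and $is$, counted with multiplicity.

Number the nonzero zeros outward as $is_j$, $j\in\mathbb Z\setminus\{0\}$, with $s_j$ of the same sign as $j$. Put $\mu_j=\pi j/S$. The count gives $r_j:=\mu_j/s_j\in(0,1]$. By Hadamard's factorization, for suitable real $b_n$,
$$
\frac{A_+(\omega)}{\sinh S\omega}=\frac{A_+'(0)}S\lim_{n\to\infty}e^{ib_n\omega}\prod_{0<|j|\le n}\frac{1+i\omega/s_j}{1+i\omega/\mu_j}.
$$
The $j$-th factor equals $r_j+(1-r_j)(1+i\omega/\mu_j)^{-1}$, which is a characteristic function. So the left side is positive definite. It is also continuous and integrable, hence $\nu_+\ge0$.

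**The left line.** Write $Q=\prod_j(1+\omega/\omega_j)$, with $|\omega_1|\le|\omega_2|\le\cdots$ and $1/\omega_j=p_j+iq_j$. Then $p_j\ge0$ and $\sum_jp_j=\theta'(0)\le\gamma$. Each zero of modulus less than $r$ contributes at least $\pi/2$ to $\theta(r)-\theta(-r)\le2\gamma r$. Therefore
$$|q_j|\le1/|\omega_j|\le4\gamma/(\pi j).$$

Let $\omega=x+iy$ with $|y|\le\pi/(4\gamma)$. Then $|q_jy|\le1$ and $0\le(1-q_jy)e^{q_jy}\le1$, so
$$
\bigl|(1+\omega/\omega_j)e^{-iq_j\omega}\bigr|\le(1+e^2q_j^2x^2)^{1/2}\,(1+e\,p_j|\omega|).
$$
Put $\tilde Q=Qe^{-i\omega\sum q_j}$. The product formula for $\sinh$ gives $|\tilde Q(\omega)|\le e^{3e\gamma|\omega|}\le e^{9\gamma|\omega|}$ in this strip.

Replacing $Q$ by $\tilde Q$ in $A_-$ only translates $\nu_-$. After this replacement, $|A_-(\omega)|\le e^{10\Gamma|\omega|}$ for $|\operatorname{Im}\omega|\le\pi/(4\Gamma)$. Moreover, $A_-(0)=0$ and $\alpha:=A_-'(0)=\Gamma-\theta'(0)\in[\Gamma-\gamma,\Gamma]$. Using the Schwarz lemma near $0$, we get in that strip
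$$
|A_-(\omega)-\alpha\omega|\le C\,\Gamma^2|\omega|^2e^{10\Gamma|\omega|}.
$$
Here and below $C$ denotes absolute constants.

The term $\alpha\omega$ contributes to $2\pi\nu_-(\eta)$ the amount
$$
\frac{\alpha\pi^2}{2S^2\cosh^2(\pi\eta/2S)}\ \ge\ \frac{\Gamma-\gamma}{S^2}\,e^{-\pi|\eta|/S}.
$$
For the remainder, move the contour to $\operatorname{Im}\omega=-3\pi/(2S)$ if $\eta\ge0$, and to $\operatorname{Im}\omega=3\pi/(2S)$ otherwise. This is allowed because $S\ge20\Gamma$. One pole, at $\mp i\pi/S$, is crossed. Its residue and the new integral are both at most $C\Gamma^2S^{-3}e^{-\pi|\eta|/S}$ in modulus. By (6), $\nu_-\ge0$ once $C_0$ is large enough. ∎

**Proposition 2.** *Let $W$ be holomorphic and zero-free on $\Pi$, with $\operatorname{Re}(W'/W)\ge0$. Then $W(\partial)$ maps $\mathcal C_\gamma$ into itself.*

*Proof.* Let $P\in\mathcal C_\gamma$. We may assume that $P$ is not constant. The class $\mathcal C_\gamma$ is closed under nonzero limits of bounded degree. So we may replace $P(z)$ by $P(z+\varepsilon)$ and $W(a)$ by $e^{\varepsilon a}W(a)$. Then $\operatorname{Re}(P'/P)<\gamma$ on $\overline{\mathbb H}$, and $W=e^q$ with $\operatorname{Re}q'\ge\varepsilon$.

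For $0\le s\le1$, put $P_s=e^{sq(\partial)}P$ and $m_s=P_s'/P_s$. These polynomials have the same degree, so $m_s(z)\to0$ as $z\to\infty$, uniformly in $s$. Consider the condition that $P_s\ne0$ and $\operatorname{Re}m_s<\gamma$ on $\overline{\mathbb H}$. It is open in $s$ and holds at $s=0$. Suppose that it first fails at $s_0$.

Then $P_{s_0}\in\mathcal C_\gamma$, so its zeros lie in $\operatorname{Re}z\le-1/\gamma$. By the maximum principle there is $z_0\in i\mathbb R$ such that $w=m_{s_0}(z_0)$ has real part $\gamma$. At this point,
$$
\operatorname{Re}\frac{d}{ds}m_s(z_0)\Big|_{s=s_0}\ge0. \tag{7}
$$

The function $p(\omega)=w-m_{s_0}(z_0+\omega)$ maps $\mathbb H$ into $\mathbb H$. It is holomorphic at $0$ and vanishes there. Hence $p'(0)>0$. Define
$$
Q(\omega)=\frac{P_{s_0}(z_0+\omega)}{P_{s_0}(z_0)}\cdot\frac{p(\omega)}{p'(0)\,\omega}.
$$
This is a polynomial without zeros in $\mathbb H$, and $Q(0)=1$.

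At $\omega=iy$ with $y>0$, the first factor has argument $\int_0^y\operatorname{Re}m_{s_0}(z_0+ir)\,dr\le\gamma y$. The second has argument $\arg p-\pi/2\le0$. Since $\theta$ is nondecreasing, $0\le\theta(y)\le\gamma y$. The case $y<0$ is symmetric, so Lemma 4 applies to $Q$.

Now $(P_{s_0}'-wP_{s_0})(z_0+\omega)=-p'(0)P_{s_0}(z_0)\,\omega Q(\omega)$. Comparing Taylor coefficients shows that $[q(\partial)(\omega Q)](0)=[Q(\partial)q'](0)$. Therefore
$$
\frac d{ds}m_s(z_0)\Big|_{s=s_0}=\frac{[q(\partial)(P_{s_0}'-wP_{s_0})](z_0)}{P_{s_0}(z_0)}=-p'(0)\,[Q(\partial)q'](0).
$$
By Lemma 4 with $F=q'-\varepsilon$, the real part is at most $-\varepsilon p'(0)$. This contradicts (7). ∎

**Remark 2.** Arguing at a point of first contact is standard in the theory of starlike functions [5], and Proposition 2 is akin to the convolution theorem of [14]. The choice of $Q$ was suggested by the zero-bias transformation [3].

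## 5. Hamiltonians with bi-affine coupling functions

### 5.1. The criterion

**Theorem 2.** *Let $\xi\ge0$ be a nonconstant loss of the form (1). If it has the Lee–Yang property, then $M$ has no zeros in $\mathbb H$ and*
$$
-c_1/\gamma\le c_2\le c_1\qquad(\text{with }1/\infty=0).
$$
*Conversely, suppose that $M$ has no zeros in $\mathbb H$. Then $\xi$ has the Lee–Yang property in each of the following cases:*

*(a) $0\le c_2\le c_1$;*

*(b) $-c_1/\gamma<c_2<0$ and $c_0\,(c_1+\gamma c_2)\ge12C_0\,\gamma c_1^2$.*

*Proof. Necessity.* Choose $u_\pm$ with $a(u_\pm)=\pm1$. By (4),
$$
M\bigl(\tau_1(c_1+c_2)+\tau_2(c_1-c_2)\bigr)\ne0,\qquad\tau_1,\tau_2\in\mathbb H .
$$
If $|c_2|>c_1$, the argument covers $\mathbb C$, contrary to Lemma 1. So $|c_2|\le c_1$. Then $c_1>0$, and $M$ has no zeros in $\mathbb H$.

Next apply (5) with $a(u)=0$. It gives
$$
M\Bigl(z'+d\Bigl[c_1+c_2\frac{M'(z)}{M(z)}\Bigr]\Bigr)\neq0,\qquad z,z'\in\mathbb H,\quad d\ge1 .
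$$
If the bracket had negative real part, then for large $d$ we could choose $z'\in\mathbb H$ so that the argument is a zero of $M$. Hence $c_1+c_2\operatorname{Re}(M'/M)\ge0$ on $\mathbb H$, which gives $c_2\ge-c_1/\gamma$.

*Sufficiency.* We remove one vertex at a time. As in [10], integration is written as a differential operator. As in [13], one spin is first fixed and then released.

**Step 1. Reduction to polynomials.** Let $P=M_r$ be as in Lemma 1. For an entire function $\psi(a)$, put $\langle\psi\rangle=[P(\partial)\psi](0)$. Then $\langle\psi(a)e^{za}\rangle=\psi(\partial)P(z)$.

Write $a_x=a(\sigma_x)$ and $\xi_{xy}=c_0+c_1(a_x+a_y)+c_2a_xa_y$. For an observable $O$, define
$$
Z[O]=\sum_\varphi\prod_x(1+\tau_x\varphi_x)\Bigl\langle O\exp\Bigl(\sum_{\langle x,y\rangle}\beta_{xy}\xi_{xy}\varphi_x\varphi_y+\sum_{x\notin B}z_xa_x\varphi_x\Bigr)\Bigr\rangle ,
$$
where the bracket acts on each $a_x$ with $x\notin B$. Then $Z=Z[1]$ is a real polynomial in $\tau$ and $z$.

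By Lemma 1, $0\le\langle a^n\rangle\uparrow\int a^nd\rho\le1$ as $r\to\infty$. By dominated convergence in the Taylor series, $Z$ converges locally uniformly to the same expression with $\rho$-integrals in place of the brackets. Apply Hurwitz's theorem as $r\to\infty$ and then as $z\to0$. It remains to prove that $Z\ne0$ when all $\tau_x,z_x\in\mathbb H$.

We prove the following statements on this domain, by induction on $|V|$:

- (I) $Z\ne0$, and $\operatorname{Re}(Z[\varphi_x]/Z)\ge0$ for all $x$;
- (II) in case (b), $\operatorname{Re}\bigl(Z[(\gamma-a_x)\varphi_x]/Z\bigr)\ge0$ for all free $x$.

For the empty graph, $Z=1$. Otherwise fix any $x\in V$, and let $\zeta$ denote all variables except $\tau_x$. By spin reversal,
$$
Z=(1+\tau_x)Z_+(\zeta)+(1-\tau_x)Z_+(-\zeta), \tag{8}
$$
where $Z_+$ collects the terms with $\varphi_x=+1$.

**Step 2. The spin at $x$ is fixed.** Put $\varphi_x=+1$ and $a_x=a$. An edge $\langle x,y\rangle$ then contributes $\beta_{xy}(p_y(a)+q_y(a)a_y)\varphi_y$ to the exponent, where
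$$
\begin{aligned}
p_y&=c_0+c_1a, & q_y&=c_1+c_2a &&\text{for free }y,\\
p_y&=c_0+c_1a_y+(c_1+c_2a_y)a, & q_y&=0 &&\text{for frozen }y.
\end{aligned}
$$
Let $W(a)$ be the partition function $Z$ of $G-x$ with these additional terms. It is entire in $a$.

If $\operatorname{Re}p_y\ge0$, the weight $(1+\tau_y\varphi_y)e^{\beta_{xy}p_y\varphi_y}$ has larger modulus at $\varphi_y=+1$ than at $\varphi_y=-1$. It is therefore a nonzero multiple of $1+\tau_y'\varphi_y$ with $\tau_y'\in\mathbb H$. The term $q_y$ only shifts $z_y$. So the induction hypothesis applies to $W(a)$ whenever all $\operatorname{Re}p_y\ge0$ and $\operatorname{Re}q_y\ge0$.

This holds for $a\in[-1,1]$, because $\xi\ge0$ and $|c_2|\le c_1$. In particular, if $x$ is frozen, then $Z_+=W(a_x)\ne0$. If $x$ is free, then $Z_+=W(\partial)P(z_x)$, and we distinguish the two cases.

*Case (a).* Here $p_y=p_y(0)+\lambda_ya$ with $p_y(0),\lambda_y\ge0$, and $\operatorname{Re}q_y\ge0$ on $\mathbb H$. Replace each factor $e^{\beta_{xy}\lambda_ya\varphi_y}$ by $(1+\beta_{xy}\lambda_ya\varphi_y/n)^n$. This gives polynomials $W_n\to W$, which have no zeros in $\mathbb H$ by the same argument.

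Thus $W_n(\partial)$ is a constant times a product of operators $\partial+c$ with $\operatorname{Re}c\ge0$. A nonconstant polynomial $f$ without zeros in $\mathbb H$ satisfies $\operatorname{Re}(f'/f+c)>0$ there. Hence $W_n(\partial)P$ is zero-free in $\mathbb H$ or identically zero. Its limit is not identically zero, since $W(0)\ne0$. So $Z_+\ne0$.

*Case (b).* Put
$$\delta=1+\gamma c_2/c_1\in(0,1),\qquad \Gamma=(1+\delta)\gamma,\qquad S=4C_0\gamma/\delta .$$
Then (6) holds, $\Gamma\le c_1/|c_2|$, and $c_0\ge3Sc_1$. On $\Pi$ we have $\operatorname{Re}q_y\ge0$ and $\operatorname{Re}p_y\ge c_0-c_1-2Sc_1\ge0$. So $W$ has no zeros in $\Pi$. Moreover,
$$
\frac{W'}W=\sum_y\beta_{xy}\frac{Z[(c_1+c_2a_y)\varphi_y]}{Z},
$$
where the ratios refer to $G-x$ with the shifted variables.

For frozen $y$ the term has nonnegative real part, by (I). For free $y$ the same follows from (I), (II) and the identity
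$$
c_1+c_2a_y=(c_1+\gamma c_2)+|c_2|(\gamma-a_y).
$$
By Proposition 2, $Z_+$ belongs to $\mathcal C_\gamma$ as a polynomial in $z_x$. In particular $Z_+\ne0$.

**Step 3. The spin at $x$ is released.** Lemma 2 gives $|Z_+(-\zeta)|\le|Z_+(\zeta)|$. So the ratio $\varrho$ of the second term of (8) to the first satisfies $|\varrho|<1$. Hence $Z\ne0$ and $Z[\varphi_x]/Z=(1-\varrho)/(1+\varrho)\in\mathbb H$. This is (I).

In case (b), for free $x$, Step 2 shows that the real polynomial
$$Y(w,\zeta)=(w+\gamma)Z_+-\partial_{z_x}Z_+$$
has no zeros when $w$ and all coordinates of $\zeta$ lie in $\mathbb H$. Spin reversal gives
$$
wZ+Z[(\gamma-a_x)\varphi_x]=(1+\tau_x)Y(w,\zeta)-(1-\tau_x)Y(-w,-\zeta).
$$
By Lemma 2 this is nonzero for every $w\in\mathbb H$, which is (II). Since $x$ was arbitrary, the induction is complete. ∎

### 5.2. Particular losses

#### Case 1. Additive empirical loss

By Theorem 2, the loss $a(t)+a(u)$, with $a\ge0$ continuous, has the Lee–Yang property if and only if $\int_0^1e^{za(t)}dt$ has no zeros in $\mathbb H$. This holds for every concave $a$, by an argument of Pólya [12].

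Indeed, the length $\ell(s)$ of the interval $\{a\ge\max a-s\}$ is concave in $s\ge0$ and eventually constant. So $\nu=-\ell''$ is a nonnegative measure on $(0,\infty)$, and
$$
z\int_0^1e^{z(a(t)-\max a)}dt=z\,\ell(0)+\int(1-e^{-zs})\,\nu(ds).
$$
The right side has positive real part on $\mathbb H$.

#### Case 2. Convex empirical loss

**Theorem 3.** *Let $\xi\ge0$ be $C^1$ and convex in each variable. Then $\xi$ has the Lee–Yang property if and only if*
$$
\xi(t,u)=Ctu+D(t+u)+F,\qquad C\ge0,\quad D(C+D)\ge0 .
$$
*If $\xi$ is jointly convex, it has the property if and only if it is affine.*

*Proof.* Suppose that $\xi$ has the property. Normalize a nonconstant function $\xi(\cdot,u)$ to a convex function $a$ with range $[-1,1]$. By (4) and Lemma 1, $\int_0^1a\,dt\ge0$.

Let $a(t_0)=-1$. Consider the piecewise affine function that equals $-1$ at $t_0$ and $1$ at the endpoints other than $t_0$. It lies above $a$ and has integral $0$, so it equals $a$. Since $a$ is $C^1$, it is affine. Hence $\xi=Ctu+D(t+u)+F$.

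Constant losses are covered by [8]. For a nonconstant loss of this form we have $a=\pm(2t-1)$, $c_1=|C+2D|/4$, $c_2=C/4$ and $M(z)=\sinh z/z$. The zeros of $M$ are imaginary, so $\gamma=\infty$. By Theorem 2, the property is equivalent to $0\le C\le|C+2D|$, which is the stated condition. Joint convexity forces $C=0$. ∎

#### Case 3. Least squares with a linear predictor

The loss $\mathcal L_N(t,u)=\frac1N\sum_i(y_i-tx_i-u)^2$ of [1] is not symmetric in general, but the star argument still applies. Assume that some $x_i\ne0$. Put either argument at the center of a star with $m$ free leaves, and take $\beta=1/m$.

As in Proposition 1, the Lee–Yang property would force $\int_0^1e^{\tau\bar{\mathcal L}(s)}ds\ne0$ on $\mathbb H$, where $\bar{\mathcal L}$ is the loss averaged over the other argument. This function is strictly convex, which the proof of Theorem 3 excludes. So the theorem fails for every such dataset, even without frozen vertices.

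#### Case 4. An explicit example with $c_2<0$

Let $a(t)=2\log_2(1+t)-1$ and $\kappa=\frac12\ln2$. Then
$$
M(z)=\frac{\kappa}{\sinh\kappa}\cdot\frac{\sinh(z+\kappa)}{z+\kappa},\qquad \frac{M'(z)}{M(z)}=\coth(z+\kappa)-\frac1{z+\kappa}.
$$
On $\overline{\mathbb H}$ we have $\operatorname{Re}\coth(z+\kappa)\le\coth\kappa=3$, with equality at $z\in i\pi\mathbb Z$. The second term has negative real part and tends to $0$ at infinity. Hence $\gamma=3$.

For $-c_1/3<c_2<0$, the loss (1) therefore has the Lee–Yang property for all large $c_0$. For $c_2<-c_1/3$ it fails for every $c_0$.

## 6. The parameter-only model

The comparison model in [1] has no spins, and its edge weight is $e^{-\beta\mathcal L_N(t,u)}$. For least squares this weight contains the factor $e^{-\beta Ctu}$, where $C$ is twice the mean input. If $C>0$, this is a repulsive interaction between nonnegative variables. Proposition 2 gives an exact criterion for interactions of this type.

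**Theorem 4.** *Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and put $\hat\mu(z)=\int e^{-zb}d\mu(b)$. The following are equivalent.*

*(i) For every finite graph, all $J_{xy}\ge0$ and all $z\in\mathbb H^V$,*
$$
\int\exp\Bigl(-\sum_{\langle x,y\rangle}J_{xy}b_xb_y-\sum_xz_xb_x\Bigr)\prod_xd\mu(b_x)\ne0 .
$$

*(ii) The function $\hat\mu$ has no zeros in $\mathbb H$, and $\operatorname{Re}(\hat\mu'/\hat\mu)\le0$ there.*

*Proof.* Point masses satisfy both conditions. Otherwise, after scaling, write $b=\Gamma-a$, where the support of the law $\rho$ of $a$ has convex hull $[-1,1]$. Then $\hat\mu(z)=e^{-\Gamma z}M(z)$. So (ii) says that $M$ has no zeros in $\mathbb H$ and $\gamma\le\Gamma$.

*Necessity.* A single vertex shows that $\hat\mu\ne0$ on $\mathbb H$. Take a star with $dm$ leaves and $J=1/m$, with field $z'$ at the center and $z$ at the leaves. Divide by $\hat\mu(z)^{dm}$ and let $m\to\infty$. Hurwitz's theorem gives
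$$\hat\mu\bigl(z'-d\,\hat\mu'(z)/\hat\mu(z)\bigr)\ne0,\qquad z,z'\in\mathbb H,\quad d\ge1 .$$
Since $\hat\mu$ has a zero, (ii) follows as in Theorem 2.

*Sufficiency.* By Hurwitz's theorem we may assume $\Gamma>\gamma$. As in Step 1 above, it suffices to treat the polynomials
$$
Y_G(z)=\Bigl\langle\exp\Bigl(-\sum J_{xy}(\Gamma-a_x)(\Gamma-a_y)+\sum z_xa_x\Bigr)\Bigr\rangle .
$$
We show by induction that $Y_G$ belongs to $\mathcal C_\gamma$ in each variable when the other variables lie in $\mathbb H$. For any $x$ we have $Y_G=W(\partial)P(z_x)$, where
$$
W(a)=e^{-\Gamma(\Gamma-a)\sum_yJ_{xy}}\;Y_{G-x}\bigl((z_y+J_{xy}(\Gamma-a))_y\bigr).
$$
By the induction hypothesis, $W$ has no zeros in $\operatorname{Re}a<\Gamma$. In that half-plane,
$$\operatorname{Re}\frac{W'}W=\sum_yJ_{xy}\Bigl(\Gamma-\operatorname{Re}\frac{\partial_yY_{G-x}}{Y_{G-x}}\Bigr)\ge0 .$$
Proposition 2 completes the induction. ∎

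**Interpretation.** For attractive interactions it is enough that the single-site transform has no zeros [10, 11]. For repulsive interactions exactly one more condition is needed: the single-site mean of $b$, in a complex field from $\mathbb H$, must have nonnegative real part. The inequality $c_1+\gamma c_2\ge0$ in Theorem 2 is the same condition for the variable $b=c_1+c_2a$.

## References

[1] L. U. Abdullaev, F. Herrera, U. A. Rozikov, M. V. Velasco, Annealed Gibbs measures with data-driven interaction potentials on hierarchical structures, arXiv:2606.30064.

[2] J. Borcea, P. Brändén, The Lee–Yang and Pólya–Schur programs. II. Theory of stable polynomials and applications, *Comm. Pure Appl. Math.* 62 (2009), 1595–1631.

[3] L. Goldstein, G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, *Ann. Appl. Probab.* 7 (1997), 935–952.

[4] T. Helmuth, M. Pappik, W. Perkins, Simple analyticity criteria for repulsive multi-body potentials, arXiv:2509.04287.

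[5] I. S. Jack, Functions starlike and convex of order $\alpha$, *J. London Math. Soc.* (2) 3 (1971), 469–474.

[6] Yu. Kozitsky, On the Lee–Yang property of some ferromagnets, arXiv:2503.03510.

[7] M. Krasnytska, B. Berche, Yu. Holovatch, R. Kenna, Violation of Lee–Yang circle theorem for Ising phase transitions on complex networks, arXiv:1507.00223.

[8] T. D. Lee, C. N. Yang, Statistical theory of equations of state and phase transitions. II, *Phys. Rev.* 87 (1952), 410–419.

[9] B. Ya. Levin, *Lectures on Entire Functions*, Amer. Math. Soc., 1996.

[10] E. H. Lieb, A. D. Sokal, A general Lee–Yang theorem for one-component and multicomponent ferromagnets, *Comm. Math. Phys.* 80 (1981), 153–179.

[11] C. M. Newman, Zeros of the partition function for generalized Ising systems, *Comm. Pure Appl. Math.* 27 (1974), 143–159.

[12] G. Pólya, Über die Nullstellen gewisser ganzer Funktionen, *Math. Z.* 2 (1918), 352–383.

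[13] D. Ruelle, Characterization of Lee–Yang polynomials, *Ann. of Math.* 171 (2010), 589–603.

[14] St. Ruscheweyh, T. Sheil-Small, Hadamard products of schlicht functions and the Pólya–Schoenberg conjecture, *Comment. Math. Helv.* 48 (1973), 119–135.

[15] A. D. Scott, A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *J. Stat. Phys.* 118 (2005), 1151–1261.
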